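# Best low rank approximations with positive factors for a nonsymmetric algebraic Riccati equation arising from transport theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal positive solution of the Riccati equation of transport theory is a diagonally scaled Cauchy matrix. The factored alternating-direction-implicit (FADI) iteration approximates it by a product of two thin matrices with entries of both signs. We ask how much accuracy is lost if both factors must be nonnegative. In the largest entrywise relative error, none is lost: for all parameter values and every rank $J<n$, a best approximation of rank $J$ is a product of two positive matrices with $J$ columns. This holds for every positively scaled Cauchy matrix with separated real nodes. The factors come from Euclid's algorithm applied to the numerator and denominator of the optimal ADI function. For symmetric matrices of this class, which include the Hilbert matrix and the transport solution without angular shift, positive factors also attain the Eckart–Young error in the spectral norm. The analogous statement for the Frobenius norm fails in this class. We also give a low memory fixed-point scheme with positive factors that converges monotonically, in the critical case as well, to a limit enclosed between two exact solutions.

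*MSC:* 65F45, 65F55, 15A23, 15B48

*Keywords:* Nonsymmetric algebraic Riccati equation; Factored ADI iteration; Nonnegative matrix factorization; Cauchy matrix; Zolotarev number; Bezoutian

## 1. Introduction

A quadrature discretization of particle reflection by a half-space leads to the nonsymmetric algebraic Riccati equation (NARE) [1]

$$XCX-AX-XD+B=0, \tag{1.1}$$

with $n\times n$ coefficients

$$A=\Delta-eq^T,\qquad D=\Gamma-qe^T,\qquad B=ee^T,\qquad C=qq^T .$$

Here $e=(1,\dots,1)^T$, $\Delta=\operatorname{diag}(\delta)$, $\Gamma=\operatorname{diag}(\gamma)$ and

$$\delta_i=\frac1{c\,\omega_i(1+\alpha)},\qquad \gamma_i=\frac1{c\,\omega_i(1-\alpha)},\qquad q_i=\frac{c_i}{2\omega_i}.$$

The parameters satisfy $\alpha\in[0,1)$ and $c\in(0,1]$, the nodes satisfy $0<\omega_n<\dots<\omega_1<1$, and the weights $c_i>0$ sum to one. The pair $(\alpha,c)=(0,1)$ is the critical case. The minimal positive solution $X^*$ exists [1] and has the form [2]

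$$X^*_{ij}=\frac{u_iv_j}{\delta_i+\gamma_j},\qquad u=X^*q+e,\qquad v=(X^*)^Tq+e. \tag{1.2}$$

Guo and Laub [3] proved the monotone convergence of Newton's method and of fixed-point iterations to $X^*$. Versions costing $O(n^2)$ flops per step were given in [2,4,5]. Yu, Li and Dong [6] lowered the cost further by solving each Sylvester subproblem with $J\ll n$ steps of the FADI iteration [7], using Wachspress's parameters [8]. Their simplest scheme, FP1, has the subproblem

$$\Delta X+X\Gamma=uv^T,\qquad u,v>0. \tag{1.3}$$

By (1.2), $X^*$ itself solves an equation of this form.

The matrix $X^*$ describes reflected intensities, and the convergence theory in [3] rests on positivity. A product $ST^T$ with $S,T\ge0$ keeps this meaning, since it splits reflection into $J$ channels with nonnegative weights. The FADI factors change sign at the ADI parameters. This suggests our question: *how much accuracy does a low rank approximation of $X^*$ lose when its factors must be nonnegative?*

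For a positive matrix $X$, put

$$\mathcal E_J(X)=\inf_{\operatorname{rank}Y\le J}\ \max_{i,j}\frac{|X_{ij}-Y_{ij}|}{X_{ij}} .$$

Let $\mathcal E_J^+(X)$ be the same infimum over $Y=ST^T$, where $S,T\ge0$ have $J$ columns. Beckermann and Townsend [9] bounded the singular values of matrices such as (1.2) by Zolotarev numbers. Moussa [10] proved that $\mathcal E_J$ equals a Zolotarev number. Neither result controls the signs of the factors. A nonnegative matrix of rank at most two has nonnegative factors of the same rank [11], but from rank three on this fails in general [12], and finding such factors is NP-hard [13].

Two constructions of nonnegative factors are known for equations like (1.3).

- One can take all shifts beyond the diagonal entries, as in the decoupled doubling algorithm of Guo, Chu and Liang [14]. For FADI this makes the number of columns grow linearly, not logarithmically, with a cross-ratio of the nodes; see Section 2.
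- One can approximate $1/x$ by an exponential sum, as studied by Braess and Hackbusch [15]. This gives logarithmic growth, but does not determine $\mathcal E_J^+$.

We answer the question exactly. Let $X$ solve (1.3) with distinct positive $\delta_i$ and distinct positive $\gamma_j$, and let $1\le J<n$. We prove that

$$\mathcal E_J^+(X)=\mathcal E_J(X). \tag{1.4}$$

If moreover $\Delta=\Gamma$ and $u=v$, as for $X^*$ when $\alpha=0$, we prove that

$$\min_{S\in\mathbb R^{n\times J},\ S\ge0}\|X-SS^T\|_2=\sigma_{J+1}(X). \tag{1.5}$$

To our knowledge both identities are new for $J\ge3$, even for the Hilbert matrix. No new approximant is needed: the FADI iterate with the right parameters already has positive factors, in a different basis.

Several of our tools are classical. These are the relations between Bezoutians, Hankel matrices, Euclid's algorithm and Routh's scheme [16], and the positivity of certain Toeplitz minors [17]. The latter is related to the Schur function formulas for subresultants [18]. The choice of parameters for (1.5) follows the interpolation argument of Melkman and Micchelli [19]. The main new step combines two observations. The Euclidean remainders depend only on the span of the numerator and denominator of the ADI function. Equioscillation allows us to change the basis of this span so that any given node becomes an ADI parameter, and at the parameters the signs can be computed.

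Section 2 recalls the FADI iteration and its optimal parameters. Section 3 constructs the positive factors and a low memory scheme. Section 4 proves (1.4), (1.5) and the convergence of the scheme. Section 5 contains examples and states the limits of the results.

Inequalities between matrices are entrywise, and "$\circ$" is the Hadamard product. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A *positive factorization of length $J$* is a representation $ST^T$ in which $S,T>0$ have $J$ columns. A matrix is totally nonnegative (totally positive) if all its minors are nonnegative (positive).

## 2. The FADI iteration for the Sylvester equation with diagonal coefficients

Throughout, $0<\delta_1<\dots<\delta_n$ and $0<\gamma_1<\dots<\gamma_n$. These nodes are arbitrary unless NARE (1.1) is mentioned. For positive ADI parameters $\{f_l\}_{l=1}^J$ and $\{g_l\}_{l=1}^J$, define

$$P(w)=\prod_{l}(w-g_l),\quad Q(w)=\prod_l(w+f_l),\quad \tilde P(w)=\prod_l(w-f_l),\quad \tilde Q(w)=\prod_l(w+g_l).$$

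Put $R=P/Q$ and $\tilde R=\tilde P/\tilde Q$, so that $\tilde R(y)=1/R(-y)$. After $J$ steps from zero, the FADI iterate $Y$ for (1.3) satisfies $X-Y=R(\Delta)X\tilde R(\Gamma)$; see [6,7]. Hence

$$Y_{ij}=u_iv_jK(\delta_i,\gamma_j),\qquad K(x,y)=\frac{1-R(x)\tilde R(y)}{x+y}, \tag{2.1}$$

and the relative error of the entry $(i,j)$ is $|R(\delta_i)\tilde R(\gamma_j)|$. For compact sets $\mathcal X,\mathcal Y\subset(0,\infty)$, the best parameters give the Zolotarev number

$$Z_J(\mathcal X,\mathcal Y)=\min_{f,g}\ \max_{x\in\mathcal X,\,y\in\mathcal Y}|R(x)\tilde R(y)| .$$

We say that the parameters *equioscillate* on $(\mathcal X,\mathcal Y)$ if two conditions hold. The function $R$ takes the values $\pm\max_{\mathcal X}|R|\neq0$ with alternating signs at $J+1$ increasing points of $\mathcal X$, and $\tilde R$ does the same on $\mathcal Y$. We use the following known result [10, Theorem 1 and Lemma 2].

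**Theorem 2.1.** *Let $\mathcal X,\mathcal Y\subset(0,\infty)$ be compact, each with more than $J$ points.*

(i) *The minimum $Z_J(\mathcal X,\mathcal Y)$ is attained by positive parameters that equioscillate on $(\mathcal X,\mathcal Y)$.*

(ii) *For all real functions $s_1,\dots,s_J$ on $\mathcal X$ and $t_1,\dots,t_J$ on $\mathcal Y$,*

$$\sup_{x\in\mathcal X,\,y\in\mathcal Y}\Big|1-(x+y)\sum_{l=1}^Js_l(x)t_l(y)\Big|\ge Z_J(\mathcal X,\mathcal Y).$$

Write $Z_J$ for the Zolotarev number of the node sets $\{\delta_i\}$ and $\{\gamma_j\}$. Wachspress's parameters are the minimizers for the intervals $[\delta_1,\delta_n]$ and $[\gamma_1,\gamma_n]$, and we call their error $\bar Z_J$. By [9],

$$Z_J\le\bar Z_J\le4\exp\Big(-\frac{\pi^2J}{\log(16\chi)}\Big),\qquad \chi=\frac{(\delta_1+\gamma_n)(\delta_n+\gamma_1)}{(\delta_1+\gamma_1)(\delta_n+\gamma_n)}. \tag{2.2}$$

For NARE (1.1) we have $\delta_n/\delta_1=\gamma_n/\gamma_1=\omega_1/\omega_n$, and therefore $\chi\le\omega_1/\omega_n$.

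The $l$-th column of the usual left FADI factor is

$$(\Delta+f_lI)^{-1}\prod_{i<l}(g_iI-\Delta)(\Delta+f_iI)^{-1}u,$$

and the right factor is analogous. Both are nonnegative when all $g_l\ge\delta_n$ and $f_l\ge\gamma_n$. In that case, however, $R(\delta_1)\tilde R(\gamma_1)\ge(1-1/\chi)^J$. For large $\chi$, relative accuracy $\epsilon$ then requires at least about $\chi\log(1/\epsilon)$ columns. We keep the optimal parameters and change the factors instead.

## 3. Positive factors and a low memory iterative scheme

### 3.1. Decomposition of the FADI kernel

For polynomials $F$ and $G$, the Bezoutian is the symmetric polynomial

$$\operatorname{Bez}(F,G)(x,z)=\frac{F(x)G(z)-G(x)F(z)}{x-z}.$$

Since $P(-y)=(-1)^J\tilde Q(y)$, the kernel in (2.1) is

$$K(x,y)=\frac{(-1)^{J-1}\operatorname{Bez}(P,Q)(x,-y)}{Q(x)\tilde Q(y)}. \tag{3.1}$$

The signs in its decomposition come from the following Toeplitz minors.

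**Lemma 3.1.** *Let*

$$\sum_{i\ge0}\eta_it^i=\prod_{l=1}^J(1+f_lt)\prod_{l=1}^{J'}(1-g_lt)^{-1},$$

*where $J'\ge0$ and all $f_l,g_l>0$. Put $\eta_i=0$ for $i<0$. Then $\det(\eta_{k+i-j})_{i,j=1}^{p}>0$ for $1\le k\le J$ and $p\ge1$.*

**Proof.** The lower triangular Toeplitz matrix $(\eta_{i-j})$ of order $k+p$ is the product of the Toeplitz matrices of the individual factors, and these commute. The matrix of $1+f_lt$ is nonnegative and bidiagonal. The matrix of $(1-g_lt)^{-1}$ is a product of elementary nonnegative bidiagonal matrices. So all of them are totally nonnegative with unit diagonal.

Write the product as $T_1T_2$, where $T_1$ belongs to $\prod_{l\le k}(1+f_lt)$. Our determinant is the minor of $T_1T_2$ with rows $k+1,\dots,k+p$ and columns $1,\dots,p$. By the Cauchy–Binet formula it is at least the same minor of $T_1$ times the leading minor of $T_2$ of order $p$. The first of these is triangular and equals $(f_1\cdots f_k)^p$. The second equals one. □

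**Proposition 3.2.** *For arbitrary positive parameters there are numbers $\beta_m>0$ and monic polynomials $p_m$ of degree $m$ such that*

$$\operatorname{Bez}(P,Q)(x,z)=\sum_{m=0}^{J-1}(-1)^{J-1-m}\beta_m\,p_m(x)p_m(z). \tag{3.2}$$

*Moreover, the following statements hold.*

(i) *The $p_m$ are the only monic polynomials of degrees $0,\dots,J-1$ for which $\operatorname{Bez}(P,Q)$ is a linear combination of the products $p_m(x)p_m(z)$.*

(ii) *$p_m(g_l)>0$ for all $m$ and $l$.*

**Proof.** Expand $Q(w)/P(w)=\sum_{i\ge0}h_iw^{-i}$ at infinity. For large $|x|$ and $|z|$,

$$\operatorname{Bez}(P,Q)(x,z)=P(x)P(z)\sum_{i,j\ge1}h_{i+j-1}x^{-i}z^{-j}.$$

Let $\xi_i(x)$ be the polynomial part of $x^{-i}P(x)$. It is monic of degree $J-i$ for $i\le J$ and vanishes for $i>J$. Taking polynomial parts in both variables gives

$$\operatorname{Bez}(P,Q)(x,z)=\xi(x)^TH\xi(z),\qquad H=(h_{i+j-1})_{i,j=1}^J .$$

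Let $H_k$ be the leading minor of $H$ of order $k$, with $H_0=1$. Reversing the columns and applying Lemma 3.1, we get

$$H_k=(-1)^{k(k-1)/2}\tau_k,\qquad \tau_k=\det(h_{k+i-j})_{i,j=1}^k>0 .$$

Thus $H=L\operatorname{diag}(H_k/H_{k-1})L^T$ with $L$ unit lower triangular, and $H_k/H_{k-1}$ has the sign $(-1)^{k-1}$. This proves (3.2), with

$$p_{J-k}=(L^T\xi)_k,\qquad \beta_{J-k}=\tau_k/\tau_{k-1},\qquad \tau_0=1.$$

In any decomposition as in (i), the coefficient of $x^{J-1}$ determines the term with $m=J-1$. Subtracting this term and repeating proves (i).

For (ii), we use the determinant formula for the entries of $L$. It shows that $H_k\,p_{J-k}(x)$ is the leading minor of $H$ of order $k$ with its last row replaced by $\big((H\xi(x))_j\big)_{j=1}^k$. Now $(H\xi(x))_j$ is the polynomial part of

$$P(x)\sum_{i\ge1}h_{i+j-1}x^{-i}=x^{j-1}Q(x)-P(x)\sum_{i=0}^{j-1}h_ix^{j-1-i}.$$

The right-hand side is already a polynomial. At a zero $g=g_l$ of $P$ its value is $g^{j-1}Q(g)$. Therefore

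$$H_k\,p_{J-k}(g)=Q(g)\det\begin{pmatrix}h_1&h_2&\cdots&h_k\\ \vdots&&&\vdots\\ h_{k-1}&h_k&\cdots&h_{2k-2}\\ 1&g&\cdots&g^{k-1}\end{pmatrix}.$$

For $j=k,k-1,\dots,2$, subtract $g$ times column $j-1$ from column $j$. The last row becomes $(1,0,\dots,0)$. With $h'_i=h_i-gh_{i-1}$, the determinant equals

$$(-1)^{k-1}\det(h'_{i+j})_{i,j=1}^{k-1}=(-1)^{k(k-1)/2}\tau'_k,\qquad \tau_k'=\det(h'_{k+i-j})_{i,j=1}^{k-1},$$

where $\tau_1'=1$. The generating function of the $h_i'$ is that of the $h_i$ with one factor $(1-gt)^{-1}$ removed. So $\tau'_k>0$ by Lemma 3.1, and

$$p_{J-k}(g)=Q(g)\,\tau'_k/\tau_k>0. \qquad\square$$

Put $\tilde p_m(y)=(-1)^mp_m(-y)$. From (3.1) and (3.2),

$$K(x,y)=\sum_{m=0}^{J-1}\beta_m\,\frac{p_m(x)}{Q(x)}\,\frac{\tilde p_m(y)}{\tilde Q(y)}. \tag{3.3}$$

A direct substitution gives $\operatorname{Bez}(\tilde P,\tilde Q)(x,z)=\operatorname{Bez}(P,Q)(-x,-z)$. By Proposition 3.2(i), the $\tilde p_m$ are therefore the polynomials obtained by interchanging the two parameter sets.

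The next proposition identifies the $p_m$ as the monic remainders in Euclid's algorithm.

**Proposition 3.3.** *Let $p_J=P$, $p_{-1}=0$, $b_0=0$, and $b_m=\beta_{m-1}/\beta_m>0$ for $m\ge1$. Then $Q-P=\beta_{J-1}p_{J-1}$, and there are real numbers $a_m$ such that*

$$p_{m+1}(w)=(w-a_m)p_m(w)+b_mp_{m-1}(w),\qquad m=0,\dots,J-1. \tag{3.4}$$

**Proof.** If $F$ is monic of degree $m+1$ and $\deg G\le m$, the coefficient of $x^m$ in $\operatorname{Bez}(F,G)$ is $G(z)$. Applying this to $\operatorname{Bez}(P,Q)=\operatorname{Bez}(P,Q-P)$ gives the first claim.

Define

$$\mathcal B_m(x,z)=\sum_{i\le m}(-1)^{m-i}(\beta_i/\beta_m)\,p_i(x)p_i(z).$$

We have just shown that $\mathcal B_m=\operatorname{Bez}(p_{m+1},p_m)$ for $m=J-1$. Suppose this holds for some $m\ge1$, and divide: $p_{m+1}=(w-a_m)p_m+r$ with $\deg r<m$. Then

$$p_m(x)p_m(z)-\operatorname{Bez}(p_m,r)=\mathcal B_m=p_m(x)p_m(z)-b_m\mathcal B_{m-1}.$$

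Comparing coefficients of $x^{m-1}$ gives $r=b_mp_{m-1}$, and so $\mathcal B_{m-1}=\operatorname{Bez}(p_m,p_{m-1})$. This completes the induction. For $m=0$, (3.4) just defines $a_0$. □

### 3.2. ADI parameters that give positive factors

Proposition 3.2 gives the signs in (3.3) only at the parameters. Equioscillation extends them to all nodes.

**Theorem 3.4.** *Suppose that positive parameters equioscillate on $(\mathcal X,\mathcal Y)$. Then, for $m=0,\dots,J-1$,*

$$p_m>0\ \text{ on }\mathcal X,\qquad \tilde p_m>0\ \text{ on }\mathcal Y.$$

*If $\mathcal X$ contains all $\delta_i$ and $\mathcal Y$ contains all $\gamma_j$, the FADI iterate (2.1) has the positive factorization $Y=ST^T$ of length $J$, where*

$$S_{i,m+1}=\sqrt{\beta_m}\,\frac{u_i\,p_m(\delta_i)}{Q(\delta_i)},\qquad T_{j,m+1}=\sqrt{\beta_m}\,\frac{v_j\,\tilde p_m(\gamma_j)}{\tilde Q(\gamma_j)}. \tag{3.5}$$

**Proof.** Let $\theta=\max_{\mathcal X}|R|$, and let $x_0<\dots<x_J$ be alternation points. The function $R$ is continuous on $(0,\infty)$. For $|t|<\theta$, the polynomial $P-tQ$ therefore has a zero in each interval $(x_{i-1},x_i)$. Hence

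$$P_t=\lambda_t(P-tQ)$$

is monic of degree $J$ with all its zeros in $[x_0,x_J]$, for a suitable $\lambda_t\ne0$.

The same is true for $t=\pm\theta$. Indeed, such monic polynomials form a compact set. Since $P$ and $Q$ are linearly independent, $P-tQ$ stays away from zero, so the $\lambda_t$ are bounded. We can thus pass to the limit along a subsequence.

Now fix $x\in\mathcal X$ and take $t=R(x)$. Then $x$ is a zero of $P_t$. All zeros of $P_t$ are positive, so we may use them as new parameters in place of the $g_l$, keeping the $f_l$. Since

$$\operatorname{Bez}(P_t,Q)=\lambda_t\operatorname{Bez}(P,Q),$$

Proposition 3.2(i) shows that the new parameters produce the same polynomials $p_m$. Proposition 3.2(ii), applied to the new parameters, gives $p_m(x)>0$.

Interchanging the two parameter sets gives $\tilde p_m>0$ on $\mathcal Y$. Formula (3.5) follows from (2.1) and (3.3). □

Theorem 3.4 covers both the optimal parameters for the node sets and Wachspress's parameters for the intervals. For symmetric parameters, no equioscillation is needed.

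**Theorem 3.5.** (i) *If $f_l=g_l>0$ for all $l$, then $p_m=\tilde p_m$ has nonnegative coefficients. Thus (3.5) is a positive factorization for all positive nodes.*

(ii) *Suppose that a real Möbius map $\varphi$ has finite values $\varphi(\delta_i)>0$, $\varphi(-\gamma_j)<0$ and $\varphi(g_l)=-\varphi(-f_l)>0$. Then the FADI iterate (2.1) has a positive factorization of length $J$.*

**Proof.** (i) Interchanging the parameter sets changes nothing, so $p_m=\tilde p_m$. That is, $p_m$ has the parity of $m$ for $m\le J-1$. In (3.4) this forces $a_m=0$ for $m\le J-2$. Since $b_m\ge0$, induction shows that all coefficients are nonnegative. This case of Euclid's algorithm is Routh's scheme for $Q$.

(ii) Put $\hat x=\varphi(x)$ and $\hat y=-\varphi(-y)$. Let $\hat K$ be the kernel with the equal parameters $\varphi(g_l)$. The product $R(x)\tilde R(y)$ is a product of cross-ratios of the points $x,-y,g_l,-f_l$, and $\varphi$ preserves these. Hence

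$$K(x,y)=\frac{\varphi(x)-\varphi(-y)}{x+y}\,\hat K(\hat x,\hat y).$$

The first factor is a function of $x$ times a function of $y$, and it is positive at the nodes. Part (i) applies to the second factor. □

**Remark.** Wachspress's method obtains $f_l$ and $g_l$ from values of an elliptic function through a Möbius map as in (ii). In [6] these values are approximated. By Theorem 3.5(ii), a positive factorization exists for any positive approximate values, although equioscillation may then be lost.

### 3.3. Low memory FP1-FADI iteration with positive factors

By (3.4), the columns in (3.5) can be generated one after another and then discarded. Let

$$Z=\max_{i,j}|R(\delta_i)\tilde R(\gamma_j)|$$

for the chosen parameters.

> **Algorithm 1.** FP1-FADI iteration with positive factors.
>
> Inputs: $\delta,\gamma,q$ and parameters as in Theorem 3.4. Outputs: $u,v\in\mathbb R^n$.
>
> 1. Compute $a_m,b_m,\beta_m$ from $P$ and $Q$ by Euclid's algorithm (3.4).
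> 2. Set $s^{0}:=(1/Q(\delta_i))_i$, $t^{0}:=(1/\tilde Q(\gamma_j))_j$, $u:=e$, $v:=e$.
> 3. For $k=1,2,\dots$ until convergence, do steps 4–6.
> 4. Set $s:=s^0$, $t:=t^0$ and $s^-:=t^-:=\hat u:=\hat v:=0$.
> 5. For $m=0,\dots,J-1$, do
>    - $\hat u:=\hat u+\beta_m\big(t^T(q\circ v)\big)s$ and $\hat v:=\hat v+\beta_m\big(s^T(q\circ u)\big)t$;
>    - $(s,s^-):=\big((\delta-a_me)\circ s+b_ms^-,\ s\big)$;
>    - $(t,t^-):=\big((\gamma+a_me)\circ t+b_mt^-,\ t\big)$.
> 6. Set $u:=e+u\circ\hat u/(1+Z)$ and $v:=e+v\circ\hat v/(1+Z)$.

The preparation takes $O(J^2+nJ)$ flops. Each outer step takes $O(nJ)$ flops and $O(n+J)$ storage. Without the divisor $1+Z$, the outer iterates are those of the FP1-FADI method of [6] with the same parameters. In the present form, every term added to $\hat u$ or $\hat v$ is positive.

## 4. Best approximation properties and convergence

### 4.1. Best approximation properties

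We first prove (1.4).

**Theorem 4.1.** *Let $X=\big(u_iv_j/(\delta_i+\gamma_j)\big)$ with $u,v>0$, and let $1\le J<n$. Then*

$$\mathcal E_J^+(X)=\mathcal E_J(X)=Z_J .$$

*Both infima are attained by the FADI iterate with optimal parameters for the node sets. This iterate has the positive factorization (3.5).*

**Proof.** Dividing a matrix of rank at most $J$ entrywise by $u_iv_j$ does not change its rank. Theorem 2.1(ii) therefore gives $Z_J\le\mathcal E_J(X)\le\mathcal E_J^+(X)$.

By Theorem 2.1(i), the optimal parameters equioscillate on the node sets. By Theorem 3.4, their iterate has a positive factorization of length $J$. Its largest relative error is $Z_J$ by (2.1). Hence $\mathcal E_J^+(X)\le Z_J$. □

The same proof applies to rectangular matrices when $J$ is smaller than both dimensions. After a translation of the nodes, it covers every matrix $\big(u_iv_j/(x_i-z_j)\big)$ with $u,v>0$ and distinct real nodes satisfying $\min x_i>\max z_j$.

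**Corollary 4.2.** *Let $\alpha\in[0,1)$, $c\in(0,1]$ and $1\le J<n$. The minimal positive solution of NARE (1.1) has an approximation $ST^T$, with $S,T>0$ of size $n\times J$, such that*

$$|X^*-ST^T|\le Z_JX^*,\qquad Z_J\le4\exp\Big(-\frac{\pi^2J}{\log(16\,\omega_1/\omega_n)}\Big).$$

*No real matrix of rank at most $J$ has a smaller largest relative error.*

**Proof.** Combine (1.2), (2.2) and Theorem 4.1. □

**Remark.** The exact iterates of the other two methods in [6] can be treated term by term. Put $u^{(k)}=X^{(k)}q+e$ and $v^{(k)}=(X^{(k)})^Tq+e$. For Newton's method,

$$\Delta X^{(k+1)}+X^{(k+1)}\Gamma=u^{(k)}(v^{(k+1)})^T+(u^{(k+1)}-u^{(k)})(v^{(k)})^T .$$

For the fixed-point method FP2, whose coefficient matrices are $A$ and $D$, the right-hand side is

$$e(v^{(k+1)})^T+(u^{(k+1)}-e)e^T+(u^{(k)}-e)(v^{(k)}-e)^T.$$

Both methods increase monotonically from $X^{(0)}=0$ [3], so all these vectors are nonnegative. Their iterates therefore have approximations with relative error at most $Z_J$ and nonnegative factors of $2J$ and $3J$ columns, respectively. We do not claim that these numbers are optimal.

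We turn to (1.5). The matrix $X$ of Theorem 4.1 is totally positive, by Cauchy's determinant formula. We use the Gantmacher–Krein theorem [20, Chapter 5]: a totally positive matrix has simple positive eigenvalues, and the eigenvector for the $(J+1)$-th largest has exactly $J$ sign changes when zero entries are discarded.

**Theorem 4.3.** *Let $X=\big(u_iu_j/(\delta_i+\delta_j)\big)$ with $u>0$, and let $1\le J<n$. There is a positive $n\times J$ matrix $S$ such that*

$$\|X-SS^T\|_2=\sigma_{J+1}(X)=\min_{\operatorname{rank}Y\le J}\|X-Y\|_2 .$$

*In particular, this holds for the Hilbert matrix, and for $X^*$ when $\alpha=0$ and $c\in(0,1]$.*

**Proof.** The matrix $X$ is symmetric with positive eigenvalues. Let $Xz=\sigma z$ with $\sigma=\sigma_{J+1}(X)$ and $z\ne0$, and define

$$\psi(x)=\sum_{j=1}^n\frac{u_jz_j}{x+\delta_j},\qquad\text{so that}\qquad u_i\psi(\delta_i)=\sigma z_i .$$

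Each of the $J$ sign changes of $z$ occurs between two consecutive nonzero entries. Choose a zero of $\psi$ strictly between the two corresponding nodes. This gives $g_1<\dots<g_J$, and we put $f_l=g_l$.

Let $W=R(\Delta)$. By construction, $W_{ii}\neq0$ whenever $z_i\ne0$, and all nonzero products $W_{ii}z_i$ have the same sign. Replacing $z$ by $-z$ if necessary, we have $Wz=|W||z|$.

By Theorem 3.5(i), the FADI iterate $Y=X-WXW$ equals $SS^T$ with $S>0$. By (3.3), each function $K(x,\cdot)$ is a linear combination of the functions $1/(y+g_l)$. Since $\psi(g_l)=0$ for all $l$, it follows that $Yz=0$. Thus $WXWz=\sigma z$. The vector $XWz=X|W||z|$ is positive, so taking absolute values gives

$$|W|X|W|\,|z|=\sigma|z| .$$

This identity also shows that $|z_i|>0$ whenever $W_{ii}\ne0$.

On these indices, $|W|X|W|$ is a positive symmetric matrix with a positive eigenvector for $\sigma$. Its other rows and columns vanish. By Perron's theorem its spectral norm is $\sigma$. The matrix $WXW$ is obtained from it by sign changes of rows and columns, so $\|X-SS^T\|_2=\sigma$. The Eckart–Young theorem shows that no matrix of rank at most $J$ does better.

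The Hilbert matrix corresponds to $u=e$ and $\delta_i=i-\frac12$. For $\alpha=0$ we have $\Delta=\Gamma$, and transposition maps solutions of (1.1) to solutions. The minimal solution is then symmetric, so $u=v$ in (1.2). □

### 4.2. Convergence of Algorithm 1

Fix $\alpha$ and the quadrature rule, and write $X^*(c)$ for the minimal positive solution. The next theorem shows that the effect of the inner truncation is bounded by that of a small change in $c$.

**Theorem 4.4.** *Let $\alpha\in[0,1)$ and $c\in(0,1]$. Suppose that the parameters equioscillate on sets containing the nodes and that $Z<1$. Then the iterates of Algorithm 1 increase to vectors $\bar u$ and $\bar v$. The matrix*

$$\bar X=\Big(\frac{\bar u_i\bar v_jK(\delta_i,\gamma_j)}{1+Z}\Big)$$

*has a positive factorization of length $J$ and satisfies*

$$X^*(\vartheta c)\le\bar X\le X^*(c),\qquad \vartheta=\frac{1-Z}{1+Z}.$$

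**Proof.** For a nonnegative matrix $M$, consider the iteration

$$(u,v)\mapsto\big(e+u\circ M(q\circ v),\ e+v\circ M^T(q\circ u)\big)$$

started from $(e,e)$. By induction, its iterates increase with the step number and with $M$.

Let $N=\big(1/(\delta_i+\gamma_j)\big)$. For $M=N$ this is the exact FP1 iteration, which converges to the vectors (1.2) of $X^*(c)$ [3]. The nodes $\delta_i$ and $\gamma_j$ are proportional to $1/c$, while $q$ does not depend on $c$. So $M=\vartheta N$ gives the exact FP1 iteration for the parameter $\vartheta c$.

Algorithm 1 uses $M=\big(K(\delta_i,\gamma_j)\big)/(1+Z)$, and (2.1) gives $\vartheta N\le M\le N$. Its iterates therefore increase and lie between those of the two exact iterations. Passing to the limit and using (1.2) gives the enclosure. The factorization follows from Theorem 3.4. □

## 5. Examples

The following examples are exact calculations; we report no floating-point experiments.

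**Example 5.1 (the factors).** For $f=g=(1,2,3)$, Euclid's algorithm gives

$$K(x,y)=\frac{12(x^2+1)(y^2+1)+120xy+120}{Q(x)Q(y)},$$

in agreement with Theorem 3.5(i). For $g=(1,2,3)$ and $f=(2,4,6)$ it gives

$$Q(x)\tilde Q(y)K(x,y)=18\Big(x^2+\frac{11x}6+3\Big)\Big(y^2-\frac{11y}6+3\Big)+\frac{805}2\Big(x+\frac{18}{23}\Big)\Big(y-\frac{18}{23}\Big)+\frac{20160}{23}.$$

Here $\tilde p_1$ changes sign at $18/23$. For unequal parameters, positivity thus depends on where the nodes lie.

**Example 5.2 (some condition on the parameters is needed).** Take $\delta=(1,11)^T$, $\gamma=(1,9)^T$, $g=(1,1)$ and $f=(9,9)$. The parameters lie in the respective node intervals. Nevertheless $R(11)\tilde R(1)=4$, so the FADI iterate has a negative entry.

**Example 5.3 (the Frobenius norm).** Take $\delta=(1,t^2,t^4)^T$ and $u_i=\sqrt{2\delta_i}$ in Theorem 4.3, and put $\mu=2t/(1+t^2)$. As $t\to\infty$,

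$$X=I+\mu\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}+O(\mu^2).$$

The smallest eigenvalue tends to $1$, and its unit eigenvector $z$ tends to $\pm\frac12(1,-\sqrt2,1)^T$. The unique best approximation of rank two in the Frobenius norm is $X-\sigma_3zz^T$, and its $(1,3)$ entry tends to $-\frac14$. For large $t$, nonnegative factors therefore have a strictly larger Frobenius error. Theorem 4.3 does not extend to this norm.

Three matters remain open here. We do not know whether nonnegative factors attain $\sigma_{J+1}(X^*)$ when $\alpha\ne0$; for that case we have proved optimality only in the entrywise relative error. We have not determined the signs of the FADI iterates for the diagonal-plus-rank-one subproblems of Newton's method and FP2. Finally, all statements are in exact arithmetic, and we have not analysed rounding errors in the recurrence (3.4).
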